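# How Much History Does max@k Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In max@k reinforcement learning, an agent performs $K$ rollouts of a horizon-$H$ Markov decision process and is scored on its best return. Poiani, Bernasconi and Celli (2026) showed that history-dependent policies can beat Markovian ones by a factor of about $1.24$, and that two running statistics of the history suffice for optimality. We determine how far both statements can be improved. The worst-case factor against Markovian policies is $(1+o(1))\log_2\log_2\min\{K,H\}$. One bit of memory lowers it to an absolute constant, and $b\ge1$ bits lower it to $1+2^{-\Theta(b)}$, uniformly in $K$ and $H$. Hence $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient to obtain a $1-\epsilon$ fraction of the optimal value, however many rollouts there are and however long they last.

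## 1 Introduction

Reasoning models are often given several attempts at a task and judged on the best one. Poiani et al. (2026) formalized this as the max@k decision process and found that its optimal policies must use the history. Their Proposition 1 exhibits a multiplicative gap of $1.24-O(1/K)$ between history-dependent and Markovian policies. Their Proposition 2 compresses the history to the best previous return and the current cumulative reward. Their approximation scheme stores these two numbers on a grid, using $O(\log(H/\epsilon))$ bits for additive error $\epsilon$.

This leaves open how large the gap can be, and how much memory is needed to close it. We answer both questions.

1. In Section 3, we show that the worst-case gap is $\log_2\log_2\min\{K,H\}$ up to lower-order terms. In particular, no constant can replace $1.24$ as the final answer. The lower bound also holds against policies that remember all previous rollouts in full.
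2. In Section 4.1, we show that one bit, flipped at most once per rollout, always earns a constant fraction of the optimal value.
3. In Section 4.2, we show that with $m\ge2$ memory states the worst-case gap is $1+m^{-\Theta(1)}$. Neither $K$ nor $H$ appears in this bound, although an $m$-state counter can badly misjudge the return in many of the $K$ rollouts.

The example behind the constant $1.24$ has one decision per rollout. Such examples are instances of stochastic submodular maximization, so their gap is at most $e/(e-1)$ (Asadpour and Nazerzadeh, 2016). The unbounded gap has a different source: a Markovian agent forgets what happened earlier in the *same* rollout.

**Additional Related Works.** Tracking the cumulative reward is the standard approach to static risk criteria (e.g., Bäuerle and Ott, 2011). Exponential utility needs no such tracking (Howard and Matheson, 1972), which underlies planning with entropic value-at-risk (Hau et al., 2023). Our Lemma 2 truncates the corresponding recursion. Kiefer et al. (2019) used random trees to show that Markov strategies fail for Büchi objectives in countable MDPs, where one extra bit suffices. The trap of Lemma 1 is a variant of their idea, with a different analysis. We also use the reduction to a Markovian policy with the same occupancies (Derman and Strauch, 1966), and randomized counting in the spirit of Morris (1978).

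## 2 Preliminaries

**The max@k Decision Process.** We consider finite, time-inhomogeneous MDPs with horizon $H$, rewards $r_h(s,a)\in[0,1]$ and a fixed initial state. The agent performs $K$ rollouts, with returns $G_1,\dots,G_K$, and maximizes $\mathbb E\max_iG_i$. We write $V^\star$ for the optimum over history-dependent policies and assume $V^\star>0$. Our ratios are scale invariant, so we rescale rewards freely.

**Policies with Memory.** An *$m$-state policy* keeps a memory value in $[m]$, within and across rollouts. Its action depends only on the rollout index, the step, the current state and the memory. It may update the memory before acting, using the same information, and again after observing the transition. All these choices may be random. Let $V_m$ be the best value of such a policy, and let
$$\Gamma_m(K,H)=\sup V^\star/V_m,$$
where the supremum is over MDPs of horizon $H$. The $1$-state policies are the Markovian policies of Poiani et al. (2026).

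**A Single Rollout.** A *position* is a pair $x=(h,s)$. It is *terminal* if $h=H+1$, and $x_1$ is the initial position. We write $r(x,a)$ for the reward, and $P_aF(x)$ for the expectation of $F$ at the next position. In a rollout started at $x$, the position at step $h$ is $X_h$, the reward collected before step $h$ is $G_{<h}$, and the total reward is $G$. The subscript in $\mathbb E_x$ and $\mathbb P_x$ is omitted when $x=x_1$.

For $F\ge0$, let
$$\widehat F(x)=\max_{\pi,\tau}\mathbb E_x^\pi F(X_\tau),\qquad \|F\|=\widehat F(x_1),$$
where $\tau$ is a stopping time and $F(X_\infty)=0$. This is the Snell envelope. It satisfies $\widehat F=\max\{F,\max_aP_a\widehat F\}$, and $\widehat F(X_h)$ is a supermartingale under every policy. The maximum is attained by a deterministic Markovian policy that stops on entering $\{\widehat F=F\}$.

We also put
$$f_t(x)=\max_\pi\mathbb P^\pi_x(G>t),\qquad \Psi(t)=f_t(x_1).$$
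Rewards are nonnegative, so $\widehat f_t=f_t$ and $\|f_t\|=\Psi(t)$. Finally, we use the elementary inequalities
$$\max_iG_i\le t+\sum_i(G_i-t)_+,\qquad 1-(1-p)^K\ge\frac{Kp}{1+Kp}.\tag{1}$$

## 3 Markovian Policies

**Theorem 1 (The Price of Markovian Policies).** *Let $K,H\ge4$ and $\Lambda=\log_2\log_2\min\{K,H\}$. Then*
$$|\Gamma_1(K,H)-\Lambda|=O(\sqrt\Lambda).$$
*The lower bound holds with two actions, rewards in $\{0,1\}$ and $O(\log H)$ states. It also holds against policies that see the current state, the step and the complete history of all previous rollouts.*

**Results.** The last statement concerns the class in Proposition 3(i) of Poiani et al. (2026), which ignores the current cumulative reward. That class was shown there to be strictly suboptimal. Theorem 1 shows that its loss is unbounded. The upper bound is achieved by repeating a single deterministic Markovian policy, so in the worst case adapting across rollouts does not change even the leading term.

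**The Hard Instance.** The building block is a *trap*: a random tree in which the agent can search for a leaf and then leave. With one bit, the agent stops searching once it has found a leaf. A Markovian agent that searches hard enough to find a leaf keeps searching afterwards, and almost always dies before leaving.

We nest $n$ traps, and each level pays one unit of reward on the way out. Measure cost as minus the logarithm of the survival probability. Entering a leaf at level $j$ costs about $2^j$ units, which is as much as all deeper levels together. The one-bit agent descends once and collects $n$ rewards on its way back. A Markovian agent can collect two rewards only by leaving a trap or by paying twice at some level, and it can afford neither. The total affordable cost is $\ln K$, which allows $n\approx\log_2\log_2K$.

**Technical Remarks.** The upper bound shows that this doubling of costs is the worst possibility. It uses a Bellman recursion in which a reward $r$ raises the continuation value to the power $\beta^{-r}$, with $\beta$ just below $2$. The proofs are in Appendix A.

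## 4 Policies with Bounded Memory

### 4.1 One Bit

A *one-switch policy* follows one deterministic Markovian policy until it first visits a fixed set of positions, and a second one from then on. It is a $2$-state policy.

**Theorem 2 (One Bit Suffices for a Constant Factor).** *In every MDP and for every $K$, running some one-switch policy independently $K$ times has value at least $V^\star/30$.*

### 4.2 Near-Optimal Policies

**Theorem 3 (The Price of Bounded Memory).** *For all $m\ge2$, $K\ge2$ and $H\ge4$,*
$$1+2^{-15}m^{-4}\;\le\;\Gamma_m(K,H)\;\le\;1+O\big((\log m/m)^{1/7}\big),$$
*with an absolute implied constant.*

**Results.** The two real numbers kept by an optimal policy can be replaced by $O(\log(1/\epsilon))$ bits, at a relative loss of $\epsilon$. No policy class can do with asymptotically fewer bits. We have not matched the exponents of $m$. The upper bound concerns existence, and we make no claim about computing the policy.

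**Technical Remarks.** Randomized rounding lets an $m$-state counter estimate the return, but it overestimates with a probability that does not decrease with $K$. For large $K$, these errors outnumber the truly good rollouts. A policy optimized for the counter would therefore chase them.

We split the returns at the level $t_0$ where $K\Psi(t_0)$ drops to a large constant. Up to $t_0$, we can afford to lose a constant factor in probability. There we cut a rollout into segments and give up the reward of one of them. An entropy argument shows that the probability gained in this way pays for forgetting in all the others.

Above $t_0$, we need accurate probabilities. There we let the counter advance only from positions where an error would have limited value, and show that this restriction costs little. The proofs are in Appendix B.

## References

- A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.
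- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- J. L. Hau, M. Petrik and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Büchi objectives in countable MDPs. *ICALP*, 2019.
- R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.
- R. Poiani, M. Bernasconi and A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.

## A Proofs of Section 3: Markovian Policies

### A.1 Proof of the Lower Bound in Theorem 1

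**Step 1: The Trap.** A *block* is a piece of an MDP with an entry and an exit, in which all entry-to-exit paths have the same length, called its duration. The agent may also *die* in a block, that is, move to an absorbing state without rewards. A *gate* is one step that is survived with a given probability.

Fix an integer $z\ge4$ and a real $b\ge z$. Put $\gamma=16^{-z}/z$ and $d=\lceil b\,16^z\rceil$. Given a block $\mathsf P$, let $\mathsf T_0=\mathsf P$. The block $\mathsf T_k$ consists of a *toll*, which is a gate survived with probability $e^{-\gamma}$, followed by two *slots* in sequence.

In a slot, the agent chooses *enter* or *skip*. The slot is open with probability $3/4$, and entering an open slot leads to a fresh copy of $\mathsf T_{k-1}$. In all other cases the agent follows a safe, reward-free bypass of the same duration, which ends at the exit of that copy. We call $\mathsf T_d$ the *trap around* $\mathsf P$, and its copies of $\mathsf P$ its *leaves*.

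**Lemma 1 (Trap).** *(i) The maximum probability of reaching a leaf is at least $e^{-2b/z}$. (ii) A Markovian policy reaches a leaf and afterwards the exit of the trap with probability at most $e^{-b}$.*

*Proof.* (i) Always enter, and ignore deaths at tolls for the moment. The probability $\phi_k$ of finding no leaf in $\mathsf T_k$ satisfies $\phi_0=0$ and $\phi_k=(\frac14+\frac34\phi_{k-1})^2$. Hence $\phi_k\le1/9$, and a given slot fails to produce a leaf with probability at most $1/3$.

Let $N_k$ be the number of tolls met in $\mathsf T_k$ before the first leaf or the exit. Then
$$\mathbb EN_k\le1+(1+\tfrac13)\tfrac34\,\mathbb EN_{k-1},$$
so $\mathbb EN_d\le d$. Now restore the tolls and apply Jensen's inequality conditionally on finding a leaf. The success probability is at least $\frac89\exp(-\frac98\gamma d)\ge e^{-2b/z}$.

(ii) Each position is visited at most once, so a randomized Markovian policy is a mixture of deterministic ones. A deterministic one enters a fixed set of slots. Draw the outcomes of all slots and tolls in advance. Let $Z_k$ count the copies of $\mathsf T_{d-k}$ that are joined to the root by entered, open slots.

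To reach the exit, the agent must survive all $Z_0+\dots+Z_{d-1}$ tolls of these copies. Reaching a leaf requires $Z_d\ge1$. Given the first $k$ generations, $Z_{k+1}=0$ with probability at least $16^{-Z_k}$. The probability in (ii) is therefore at most
$$\mathbb E\prod_{k<d}e^{-\gamma Z_k}\mathbf 1\{Z_{k+1}\ge1\}\le\Big(\sup_{i\ge0}e^{-\gamma i}(1-16^{-i})\Big)^d.$$
For $i\ge z$ the first factor is at most $\exp(-16^{-z})$, and for $i<z$ the second factor is. The bound $e^{-b}$ follows. ∎

**Step 2: Instance Construction.** Let $n\ge16$ and $z=\lceil\sqrt n\,\rceil$, and define
$$L_1=n,\qquad L_{j+1}=(2+8/z)L_j.$$
Let $\mathsf B_0$ be the empty block. For $j=1,\dots,n$, let $\mathsf P_j$ consist of a *level-$j$ gate* survived with probability $e^{-L_j}$, then $\mathsf B_{j-1}$, then a step with reward $1$. Let $\mathsf B_j$ be the trap around $\mathsf P_j$ with $b=4L_j$.

Let $w_j$ be the maximum probability, in $\mathsf B_j$, of reaching a leaf and passing its gate. Lemma 1(i) gives $w_j\ge e^{-(L_{j+1}-L_j)}$, so
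$$\prod_{i<j}w_i\ge e^{\,n-L_j}\qquad(1\le j\le n+1).\tag{2}$$
Assume $\ln K\ge L_{n+1}$. The MDP consists of an initial gate followed by $\mathsf B_n$. By (2), we can choose the survival probability $g$ of that gate so that
$$p:=g\prod_{j=1}^nw_j=n/K.$$

**Step 3: A Policy with One Bit.** Until the first reward of the rollout, play in each trap a Markovian policy that maximizes the probability of reaching a leaf. After the first reward, always skip.

With probability at least $p$, this policy passes one gate at every level. It then leaves all the traps without further risk and collects $n$ rewards. Independent repetition gives $V^\star\ge n(1-e^{-n})$.

**Step 4: Markovian Policies.** Fix a Markovian policy for one rollout. Call $\mathsf B_n$ *principal*. If the agent passes a level-$j$ gate in the principal copy of $\mathsf B_j$, call the copy of $\mathsf B_{j-1}$ behind the first such gate principal too. A principal copy of $\mathsf B_j$ is entered with probability at most $p/\prod_{i\le j}w_i$.

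A *violation at level $j$* occurs if, in the principal copy of $\mathsf B_j$, the agent does either of the following:

- It passes two level-$j$ gates. Given entry, this has probability at most $w_je^{-L_j}$.
- It reaches a leaf and afterwards the exit. Given entry, this has probability at most $e^{-4L_j}\le e^{-L_{j+1}}$.

By (2), each of these events has unconditional probability at most $pe^{-n}$.

Before the first violation, the agent collects at most one reward. Indeed, until then it enters only principal traps and passes at most one gate per level. Two rewards would thus come from levels $i<j$, and between them the agent would have to exit the principal copy of $\mathsf B_i$.

At the first violation, the agent is inside at most $n$ leaves, each with one pending reward. Any other future reward requires passing a new gate of some level. Such gates are fatal with probability at least $1/2$, so the expected number passed is at most $1$. Hence
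$$\mathbb E(G-1)_+\le(n+1)\cdot2n\,pe^{-n}.$$
This bound holds conditionally on the previous rollouts for any policy in the theorem. By (1), such a policy has value at most $1+2n^2(n+1)e^{-n}\le1+1/n$. The ratio is therefore at least $n-2$.

**Step 5: Size of the Instance.** Let $D$ denote duration, and let $d_j$ be the depth of the trap $\mathsf B_j$. We have $D(\mathsf T_k)+3=2(D(\mathsf T_{k-1})+3)$, and so
$$D(\mathsf B_j)+3=2^{d_j}\big(D(\mathsf B_{j-1})+5\big).$$
The required horizon is at most $3\cdot2^{\sum_j(d_j+1)}$, and its logarithm is $O(16^zL_{n+1})$. A longer horizon is filled with reward-free steps.

Since $\log_2L_{n+1}=n+O(\sqrt n)$, the requirements on both $K$ and $H$ hold for some $n=\Lambda-O(\sqrt\Lambda)$. For bounded $\Lambda$, the trivial bound $\Gamma_1\ge1$ suffices.

At any step there is one state outside all bypasses, one state on the bypass of each enclosing slot, and the absorbing state. This gives at most $2+\sum_jd_j=O(\log H)$ states. ∎

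### A.2 Proof of the Upper Bound in Theorem 1

**Proof roadmap.** Lemmas 2–4 turn tail bounds for simple policies into tail bounds for all policies. Lemma 5 converts these into bounds on $V^\star$. We work under the following condition, for some $q>0$:

**(M)** All rewards are at most $1$, and every deterministic Markovian policy has $\mathbb P(G>1)\le q$.

Let $\sigma_c$ be the first step $h\le H+1$ with $G_{<h}\ge c$, and let $\sigma_c=\infty$ if there is none.

**Lemma 2 (Exponential Test).** *Let $0\le F\le1$, $R\ge1$ and $c>0$. There is a deterministic Markovian policy $\mu$ such that, for all $x$ and $\pi$,*
$$\mathbb E_x^\pi F(X_{\sigma_c})\le R^{1/c}\big(\widehat F(x)/R+\mathbb P_x^\mu(G>1)\big).$$

*Proof.* Let $W=F/R$ at terminal positions. Elsewhere, let
$$W(x)=\min\Big\{1,\max\big\{F(x)/R,\ \max_aR^{r(x,a)/c}P_aW(x)\big\}\Big\},$$
and let $\mu$ play a maximizing action.

Under any $\pi$, the process $\min\{1,R^{G_{<h}/c}W(X_h)\}$ is a supermartingale. This is trivial where $W=1$, and follows from Jensen's inequality elsewhere. At $\sigma_c$ the process is at least $F$. Thus $\mathbb E^\pi_xF(X_{\sigma_c})\le W(x)$.

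Under $\mu$, let $\tau$ be the first step at which $W=F/R$, or at which the action about to be played would take the cumulative reward above $1$. Up to $\tau$, the process $R^{G_{<h}/c}W(X_h)$ is a submartingale, and $G_{<\tau}\le1$. Hence
$$W(x)\le R^{1/c}\,\mathbb E^\mu_xW(X_\tau)\le R^{1/c}\big(\widehat F(x)/R+\mathbb P_x^\mu(G>1)\big).\qquad∎$$

Under (M), Lemma 2 gives, for every $\pi$,
$$\|F\|\le Rq\quad\Longrightarrow\quad\mathbb E^\pi F(X_{\sigma_c})\le2R^{1/c}q.\tag{3}$$
Also $G_{<\sigma_c}\le c+1$, so
$$\Psi(t+c+1)\le\max_\pi\mathbb E^\pi f_t(X_{\sigma_c}).\tag{4}$$

**Lemma 3 (One Switch).** *If all rewards are at most $1$ and every one-switch policy has $\mathbb P(G>1)\le q$, then $\Psi(7)\le6q$.*

*Proof.* The hypothesis implies (M). Fix $y\in(0,1]$ and let $U=\{f_2\ge y\}$. Apply Lemma 2 with $F=1$, $c=2$ and $R=4/y^2$. It gives a single policy $\mu$ with $\mathbb P_x^\mu(G>1)\ge y^2/4$ for all $x\in U$.

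Consider the one-switch policy that reaches $U$ with maximum probability and then follows $\mu$. The hypothesis gives $\|\mathbf 1_U\|\le4q/y^2$. By (3) with $c=4$, every $\pi$ satisfies
$$\mathbb P^\pi\big(f_2(X_{\sigma_4})\ge y\big)\le2\sqrt2\,q\,y^{-1/2}.$$
Integrating over $y$ and applying (4) gives $\Psi(7)\le4\sqrt2\,q$. ∎

**Lemma 4 (Doubling).** *Assume (M) and $\Psi(0)\le Rq$, where $R\ge4$. Let $n=\log_2\log_2R$. Then $\Psi(n+4\sqrt n+19)\le16q$.*

*Proof.* Put $\ell=\lceil\sqrt n\,\rceil+2$, $\beta=2-1/\ell$ and $\theta=R^{-4}$. Let $u=\theta$ at terminal positions, and elsewhere let
$$u(x)=\max_a\,\big(P_au(x)\big)^{\beta^{-r(x,a)}}.$$
Then $\theta\le u\le1$. Backward induction and Jensen's inequality give $u(x)\ge\mathbb E_x^\pi\big[\theta^{\beta^{-G}}\big]$ for every $\pi$. Backward induction also gives $u\le\theta+f_0$, because $f_0=1$ wherever some action has positive reward. With $t_0=\log_\beta\log_2(1/\theta)$, we obtain
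$$f_{t_0}\le2u,\qquad\|u-\theta\|\le Rq.\tag{5}$$

*Step 1: A family of convex functions.* For $v\in[\theta,1]$, let $g_v(y)=y^\ell$ for $y\le v$, and continue $g_v$ along its tangent for $y>v$. On $[0,1]$, this function is convex and $\ell v^{\ell-1}$-Lipschitz, and it is at most $\ell v^{\ell-1}$. The ratio $g_v(y)/y^\ell$ is nonincreasing and at most $1$, which implies
$$g_v(y^b)\ge g_v(y)^b\qquad(b\ge1).\tag{6}$$
Define $J(v)=\|g_v(u)-\theta^\ell\|$.

*Step 2: For $v\in[1/R,1]$, we have $J(v)\le J(v/2)+\ell2^\ell q$.* Let $w$ be the Snell envelope of $g_v(u)$, and let $D=\{w=g_v(u)\}$. Let $\mu$ play a maximizing action for $u$ on $D$, and an action with $P_aw=w$ outside $D$.

Writing $r$ for the reward of $\mu$'s action, we have $P_\mu w\ge w^{\beta^r}$ at every nonterminal position. Outside $D$, this holds because $w\le1$. On $D$, convexity and (6) give
$$P_\mu w\ge g_v(P_\mu u)=g_v(u^{\beta^r})\ge w^{\beta^r}.$$

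Start $\mu$ at any $x$. Stop at a terminal position, or just before the cumulative reward would exceed $1$. Until then the exponent $\beta^{1-G_{<h}}$ is at least $1$. By Jensen's inequality, $w(X_h)^{\beta^{1-G_{<h}}}$ is a submartingale. Therefore
$$w(x)^\beta\le\ell v^{\ell-1}\,\mathbb P_x^\mu(G>1)+\theta^\ell.$$

Suppose that $u(x)>v/2$. Then $w(x)\ge(v/2)^\ell\ge(2R)^{-\ell}$, which gives both
$$w(x)^\beta\ge w(x)(v/2)^{\ell-1}\qquad\text{and}\qquad w(x)^\beta\ge(2R)^{-2\ell}\ge2\theta^\ell.$$
It follows that $w(x)\le\ell2^\ell\,\mathbb P_x^\mu(G>1)$.

Let $\tau$ be the first visit to $D$ under $\mu$, starting from $x_1$. Then $J(v)=\mathbb E^\mu[g_v(u(X_\tau))-\theta^\ell]$. The event $u(X_\tau)\le v/2$ contributes at most $J(v/2)$, since $g_v$ and $g_{v/2}$ agree there. By the Markov property and (M), its complement contributes at most $\ell2^\ell q$.

*Step 3: Summing over scales.* For $v=2^{-\lceil\log_2R\rceil}$, the Lipschitz bound and (5) give $J(v)\le\ell q$. Iterating Step 2 gives
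$$\|u^\ell-\theta^\ell\|=J(1)\le\ell\,2^{\ell+n+1}q.$$
Recall that $n\le\ell^2$ and $\ell\ge3$. For $y\in[2\theta,1]$, we deduce that $\|\mathbf 1\{u\ge y\}\|\le(4^\ell/y)^\ell q$. By (3), every $\pi$ satisfies
$$\mathbb P^\pi\big(u(X_{\sigma_{2\ell}})\ge y\big)\le2^{\ell+1}y^{-1/2}q.$$
For $0<y<2\theta$, the same probability is at most $\Psi(0)\le Rq$. Integrating over $y$ gives $\mathbb E^\pi u(X_{\sigma_{2\ell}})\le(2^{\ell+2}+1)q$.

By (4) and (5), we get $\Psi(t_0+2\ell+1)\le8^\ell q$. Applying (3) and (4) once more, with $c=\ell$, gives $\Psi(t_0+3\ell+2)\le16q$. Finally, $\log_2\beta\ge1-1/\ell$, so $t_0\le(n+2)\ell/(\ell-1)\le n+\ell+5$. The claim follows from $\ell\le\sqrt n+3$. ∎

**Lemma 5 (From Tails to Values).** *Let $\mathcal C$ be the class of deterministic Markovian policies or the class of one-switch policies. Let $v$ be the best value of $K$ independent runs of a member of $\mathcal C$. Suppose that, for all $y>0$ and $q\ge1/K$,*
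$$\max_{\mu\in\mathcal C}\mathbb P^\mu(G>y)\le q\quad\Longrightarrow\quad\Psi(Ty)\le cq.$$
*Then, for every $\kappa\ge1$,*
$$V^\star\le\big[(1+1/\kappa)(T+c\kappa)+1+\kappa\big]v.$$

*Proof.* Let $y=(1+1/\kappa)v$. By (1), every $\mu\in\mathcal C$ satisfies
$$v\ge\int_0^\infty\frac{K\mathbb P^\mu(G>z)}{1+K\mathbb P^\mu(G>z)}\,dz.$$
The range $z\le y$ shows that $\mathbb P^\mu(G>y)\le\kappa/K$. The range $z>y$ then shows that $K\,\mathbb E^\mu(G-y)_+\le(1+\kappa)v$.

Let $t=Ty$, and let $r_h$ be the reward received at step $h$. Pathwise,
$$(G-t)_+\le\sum_hr_h\mathbf 1\{G-G_{<h}>t\}.$$
Every deterministic $\pi$ therefore satisfies $\mathbb E^\pi(G-t)_+\le\mathbb E^\pi\sum_hr_hf_t(X_h)$. The right side is an ordinary expected return, so some deterministic Markovian $\mu$ maximizes it.

Under $\mu$, let $\tau_z$ be the first step with $G_{<h}+r_h>z$, which is a stopping time. Then $\sum_hr_hf_t(X_h)=\int_0^\infty f_t(X_{\tau_z})\,dz$. The expected integrand is at most $\Psi(t)$ for $z\le y$, and at most $\mathbb P^\mu(G>z)$ for $z>y$. Thus
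$$\max_\pi\mathbb E^\pi(G-t)_+\le y\Psi(t)+\mathbb E^\mu(G-y)_+.$$
Insert $\Psi(t)\le c\kappa/K$ and apply (1). ∎

**Putting Everything Together.** We verify the hypothesis of Lemma 5 for Markovian policies. Rescale so that $y=1$. The probability of ever receiving a single reward above $1$ is maximized by a Markovian policy, so it is at most $q$. We may therefore cap rewards at $1$, at the cost of adding $q$ to the final tail bound. Now (M) holds.

*Dependence on $K$.* Since $\Psi(0)\le1\le Kq$, Lemma 4 applies with $R=K$.

*Dependence on $H$.* A one-switch policy that switches at step $h$ agrees with a Markovian policy that changes rules at step $h$. Summing over $h$, it has $\mathbb P(G>1)\le(H+1)q$. Lemma 3 gives $\Psi(7)\le R_0q$, where $R_0=6(H+1)$.

Let $U=\{f_7\ge1/R_0\}$, so that $\|\mathbf 1_U\|\le R_0^2q$. Lemma 4, with $R=R_0^2$, applies to the MDP that keeps only the rewards at positions in $U$.

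For the other rewards, let $\sigma$ be the first step with $G_{<\sigma}>7$ and $X_\sigma\notin U$. At most $8$ is collected outside $U$ before $\sigma$. Collecting more than $15$ outside $U$ thus requires $\sigma<\infty$, and a reward above $7$ from $\sigma$ on. This has probability at most $\Psi(7)/R_0\le q$.

The better of the two bounds gives the hypothesis of Lemma 5 with $c=18$ and $T=\Lambda+O(\sqrt\Lambda)$. Taking $\kappa=\sqrt\Lambda$ completes the proof. ∎

## B Proofs of Section 4: Policies with Bounded Memory

### B.1 Proof of Theorem 2

Rescale and cap the rewards as above. Lemma 3 gives the hypothesis of Lemma 5 for one-switch policies, with $T=7$ and $c=7$. Take $\kappa=1$. ∎

### B.2 Proof of the Lower Bound in Theorem 3

Let $N=2m$ and $\lambda=1/(128m^2)$. With probability $1-\lambda/K$, a rollout receives reward $1$ and nothing more. Otherwise it is *special*. It then receives $1-d$, with $d$ uniform on $\{0,1/N,\dots,(N-1)/N\}$, and moves to a state that does not depend on $d$.

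There the agent picks $y\in\{1+j/(2N):0\le j<N\}$, and receives $y$ with probability $1-y/2$. This takes four steps, and halving all rewards puts them in $[0,1]$. Given $d$ and $y$,
$$\mathbb E(G-1)_+=(1-y/2)(y-d)=\tfrac12(1-d/2)^2-\tfrac12(y-1-d/2)^2.$$
Let $\xi=\mathbb E[\frac12(1-d/2)^2]\le\frac12$. Play $y=1+d/2$, and count only the outcomes with at most one special rollout. Since $K\ge2$, this gives
$$V^\star\ge1-\lambda^2/2+\lambda(1-\lambda)\xi\ge1+\lambda\xi-\lambda^2.$$

An $m$-state policy learns about $d$ only through its memory. It therefore picks $y=1+d/2$ with probability at most $m/N=1/2$, and any other choice loses at least $1/(8N^2)$. By (1),
$$V_m\le1+\lambda\big(\xi-1/(64m^2)\big)=1+\lambda\xi-2\lambda^2.$$
Hence $V^\star/V_m\ge1+\lambda^2/2=1+2^{-15}m^{-4}$. ∎

### B.3 Proof of the Upper Bound in Theorem 3

**Proof roadmap.** Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. We construct a policy with $O(\epsilon^{-7}\log(1/\epsilon))$ states and value $(1-O(\epsilon))V^\star$. This suffices, since Theorem 2 covers bounded $m$. Lemmas 6 and 7 show how to reach any target return, up to a constant factor in probability. The final argument uses them to secure a baseline, and then competes with the optimal policy above that baseline.

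**Marks and Phases.** Given $\Delta>0$ and an integer $n\ge1/\epsilon$, put
$$\rho=\Delta/n,\qquad\eta=e^{-n\epsilon^2/4}.$$
Split each step into substeps that share its reward equally, so that all rewards are at most $\rho$. The action is chosen in the first substep, intermediate positions record the state and action, and the transition occurs in the last substep. Returns are unchanged. Composing the memory updates turns an $m$-state policy of the split MDP into one of the original MDP.

After an action with reward $r$, the agent draws a *mark* with probability $r/\rho$, independently of the transition. A *phase* is a stretch of a rollout that is completed on arrival at the position following its $n$-th mark. It is *short* if it is completed with reward below $(1-\epsilon)\Delta$. It is *long* if its reward exceeds $(1+\epsilon)\Delta$, whether or not it is completed. By Lemma 8 in Appendix C, each of these events has probability at most $\eta$.

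For $w\ge0$, define
$$\mathcal Ow(x)=\max_{\pi,\sigma}\mathbb E_x^\pi\big[w(X_\sigma);\ G_{<\sigma}>(1+\epsilon)\Delta\big],$$
where $\sigma\le H+1$ is a stopping time. The operator $\mathcal O$ is monotone and subadditive, and $\mathcal Ow\le\widehat w$. For a finite measure $\nu$ on positions, write $\langle\nu,w\rangle=\sum_x\nu(x)w(x)$.

**Lemma 6 (Forgetting Within a Segment).** *Suppose $\eta\le1/4$. Let $o=\langle\nu,\mathcal Ow\rangle>0$ and $s=\langle\nu,\widehat w\rangle$. There are a randomized policy and a stopping rule $\sigma$, depending only on the position and on the number of marks capped at $n$, such that*
$$\mathbb E_\nu\big[w(X_\sigma);\ G_{<\sigma}\ge(1-\epsilon)\Delta\big]\ge\frac o4\Big(\frac os\Big)^{4\eta}.$$

*Proof.* Take a deterministic policy and stopping time that attain $\mathcal Ow$ from every starting position. They ignore the marks. Let $P$ be the resulting finite measure on stopped trajectories with marks, started from $\nu$. Let $Q$ be the probability measure with density
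$$dQ/dP=w(X_\sigma)\,\mathbf 1\{G_{<\sigma}>(1+\epsilon)\Delta\}/o.$$
This density does not involve the marks. Under $Q$, each mark therefore still has probability $r/\rho$ given the past and the action.

Let $Y=(X,N)$, where $N$ is the capped number of marks. Define a Markov chain $Q'$ on these pairs, with the same initial law as $Q$:

- At $y$, it stops or picks an action according to the $Q$-conditional law given a visit to $y$.
- After action $a$, it moves according to the $Q$-conditional law given $(y,a)$.

Each $y$ is visited at most once. By induction on the step, $Q$ and $Q'$ give the same probability to each transition $(y,a,y')$ and to stopping at each $y$.

Our policy is the action-and-stopping rule of $Q'$. Let $P'$ be the measure it induces from $\nu$ under the true dynamics. The transition law of $Q'$ at $(y,a)$ is an average of the history-conditional transition laws of $Q$, while the true transition law depends only on $(y,a)$. The chain rule and convexity of relative entropy give
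$$\mathbb E_{Q'}\ln\frac{dQ'}{dP'}\le\mathbb E_Q\ln\frac{dQ}{dP}=\mathbb E_{Q'}\ln w(X_\sigma)-\ln o.\tag{7}$$

Let $\alpha=Q'(G_{<\sigma}<(1-\epsilon)\Delta)$. Stopping with $N<n$ is equally likely under $Q'$ and $Q$, and under $Q$ it implies a long phase. Stopping with $N=n$ and reward below $(1-\epsilon)\Delta$ implies a short phase. Marks have the correct conditional probabilities under both measures, so Lemma 8 gives $\alpha\le2\eta\le1/2$.

Let $c$ be the expectation in the statement. The total mass of the measure $w(X_\sigma)P'$ is at most $s$. Apply the log-sum inequality to $Q'$ and this measure, splitting according to whether $G_{<\sigma}\ge(1-\epsilon)\Delta$. With (7), this gives
$$(1-\alpha)\ln\frac{1-\alpha}c+\alpha\ln\frac\alpha s\le-\ln o.$$
Thus $c^{1-\alpha}s^\alpha\ge o/2$, and
$$c\ge\frac o2\Big(\frac o{2s}\Big)^{\alpha/(1-\alpha)}\ge\frac o4\Big(\frac os\Big)^{4\eta}.\qquad∎$$

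**Lemma 7 (Reaching a Target).** *Let $c_\epsilon=e^{-1}(\epsilon/8)^{1/\epsilon}$. For every $t>0$, some single-rollout policy with $O(\epsilon^{-3}\log(1/\epsilon))$ states satisfies*
$$\mathbb P\big(G\ge(1-4\epsilon)t\big)\ge c_\epsilon\Psi(t).$$

*Proof.* Assume $\Psi(t)>0$. Let $k=1/\epsilon$ and $\Delta=t/(k(1+2\epsilon))$, and take the least $n$ with $\eta\le\epsilon/8$. Rewards are at most $\rho\le\epsilon\Delta$. A trajectory with $G>t$ therefore contains $k$ consecutive segments, each ending when its reward first exceeds $(1+\epsilon)\Delta$. This shows that $\mathcal O^k1(x_1)\ge\Psi(t)$.

*Backward pass.* Put $w_k=1$ and $\zeta=\epsilon/2$. Given $w_j$, partition $\{\mathcal Ow_j>0\}$ into the classes
$$B_{j,J}=\big\{e^{J-1}\le\widehat w_j/\mathcal Ow_j<e^J\big\},\qquad J=1,2,\dots$$
We have $\sum_{J\ge1}\zeta e^{-\zeta J}\le1$. By subadditivity, there is an index $J_j$ for which $w_{j-1}:=\mathbf 1_{B_{j,J_j}}\mathcal Ow_j$ satisfies
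$$\mathcal O^{j-1}w_{j-1}(x_1)\ge\zeta e^{-\zeta J_j}\,\mathcal O^jw_j(x_1).$$
Consequently, $w_0(x_1)\ge\zeta^ke^{-\zeta\sum_jJ_j}\Psi(t)$. Let $j^*$ maximize $J_j$.

*Forward pass.* Let $\nu_0$ be the unit mass at $x_1$. Given $\nu_{j-1}$, let $\nu$ be its restriction to $B_{j,J_j}$.

For $j\ne j^*$, use the policy of Lemma 6 for $(\nu,w_j)$. Let $\nu_j$ be the measure of its stopping position on the event that it collects at least $(1-\epsilon)\Delta$. Then
$$\langle\nu_j,w_j\rangle\ge\tfrac14e^{-4\eta J_j}\langle\nu_{j-1},w_{j-1}\rangle.$$
For $j=j^*$, use the Markovian policy and stopping rule that attain $\widehat w_j$, with no requirement on the reward. The measure $\nu_j$ of its stopping position satisfies
$$\langle\nu_j,w_j\rangle\ge e^{J_j-1}\langle\nu_{j-1},w_{j-1}\rangle.$$

Run these $k$ policies in order, with a fresh mark count for each. This uses $O(kn)$ states. With probability at least $\langle\nu_k,1\rangle$, the return is at least $(k-1)(1-\epsilon)\Delta\ge(1-4\epsilon)t$. Since $k(\zeta+4\eta)\le1$,
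$$\langle\nu_k,1\rangle\ge(\zeta/4)^k\exp\big(J_{j^*}-1-k(\zeta+4\eta)J_{j^*}\big)\Psi(t)\ge c_\epsilon\Psi(t).\qquad∎$$

**Putting Everything Together.**

*Step 1: The baseline.* Let
$$R_0=\frac{\ln(1/\epsilon)}{\epsilon c_\epsilon},\qquad t_0=\min\{t\ge0:\Psi(t)\le R_0/K\}.$$
If $t_0>0$, then $K>R_0\ge1/\epsilon$ and $\Psi((1-\epsilon)t_0)>R_0/K$. In that case, spend the first $\lceil\epsilon K\rceil$ rollouts on the policy of Lemma 7 with target $(1-\epsilon)t_0$. With probability at least $1-\epsilon$, one of them returns at least $(1-5\epsilon)t_0$. In particular, $t_0\le3V^\star$. If $t_0=0$, skip this stage.

There remain $K'\ge(1-2\epsilon)K$ rollouts. Their optimal value is at least $(K'/K)V^\star$. To see this, run an optimal policy for $K$ rollouts, but simulate a uniformly random set of $K-K'$ of them internally.

By (1), applied to independent repetitions of any single-rollout policy, we also have
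$$D:=\max_\pi\mathbb E^\pi(G-t_0)_+\le(1+R_0)V^\star/K.\tag{8}$$

*Step 2: An auxiliary problem.* For the remaining rollouts, set
$$\Delta=\epsilon V^\star,\quad\delta=(1-\epsilon)\Delta,\quad t_1=t_0+\delta,\quad k=2/\epsilon^2,\quad R=k(1+R_0)/\epsilon.$$
Then $k\delta\ge V^\star/\epsilon\ge t_1$. Take the least $n$ with $\eta\le1/(2R^2)$, so that $n=O(\epsilon^{-3}\log(1/\epsilon))$. Define
$$U(c)=(c-t_1)_+,\qquad W_j(x)=\max_\pi\mathbb E^\pi_xU(j\delta+G).$$
Note that $\widehat W_j=W_j$. Call $x$ *safe for $j$* if $W_{j+1}(x)\le R\,W_j(x)$.

In each rollout, the agent runs up to $k$ consecutive phases and keeps a *count*, initially zero. When a phase is completed, it either increases the count or freezes it for the rest of the rollout. The *safety rule* also freezes the count, at $j<k$, if phase $j+1$ would start at a position that is not safe for $j$.

The *claim* $C$ of a rollout is $j\delta$ if its final count is $j<k$. If the count reaches $k$, the claim is $k\delta$ plus all reward collected after phase $k$. Let $I$ be the first rollout whose count reaches $k$, or $K'$ if there is none. The auxiliary payoff is
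$$Z=\max\{t_1,C_1,\dots,C_I\}.$$
This equals $\max\{t_1,\delta\cdot\text{largest count}\}$ plus the reward collected after the count first reaches $k$, within that rollout. Maximizing $\mathbb EZ$ is therefore an ordinary MDP problem. Its state consists of the rollout index, the position, the marks in the current phase, the count, the largest count and $O(1)$ flags. It has an optimal policy $\mu$ with $O(k^2n)=O(\epsilon^{-7}\log(1/\epsilon))$ memory states.

*Step 3: The auxiliary value is large.* We compare $\mu$ with a policy that acts optimally for the max@k problem with $K'$ rollouts, and freezes rather than count a short phase. Let $C_i^\circ$ be the claim it would make without the safety rule. Then $C_i\le C_i^\circ\le G_i$.

Its actions ignore the marks. Condition on all trajectories and consider the best rollout. By Lemma 8, with probability at least $1-2k\eta\ge1-\epsilon$, none of its phases is short or long. In that case $C_i^\circ\ge(1-2\epsilon)G_i-\Delta$. Hence
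$$\mathbb E\max_iC_i^\circ\ge(1-O(\epsilon))V^\star.$$

The safety rule reduces $\max\{t_1,\max_iC_i\}$ by at most the sum of $U(C_i^\circ)$ over the rollouts in which it applies. Suppose it applies at count $j$ and position $X$. The conditional expectation of $U(C_i^\circ)$ is then at most $W_j(X)<W_{j+1}(X)/R$. At least $j\delta$ has already been collected at that point, so
$$\mathbb E\big[W_{j+1}(X);\ \text{the rule applies at count }j\big]\le\max_\pi\mathbb E^\pi U(G+\delta)=D.$$
By (8), the total expected loss is at most $KkD/R\le\epsilon V^\star$.

Finally, $Z$ ignores the rollouts after $I$. A count reaches $k$ only if some $G_i\ge k\delta\ge V^\star/\epsilon$, which has probability at most $\epsilon$. The later rollouts have conditional expected maximum at most $V^\star$. This loses at most $\epsilon V^\star$ more. We conclude that $\mathbb E^\mu Z\ge(1-O(\epsilon))V^\star$.

*Step 4: False claims contribute little.* Let $\phi_j=(1+\eta R)^{k-j}-1$. We show that, under any policy, on reaching count $j$ at position $x$,
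$$\mathbb E\big[U(C);\ \text{a later short phase is counted}\big]\le\phi_jW_j(x).\tag{9}$$
If no later short phase is counted, then $C$ is at most $j\delta$ plus the remaining reward. That event contributes at most $W_j(x)$ to $\mathbb EU(C)$.

We prove (9) by backward induction on $j$. Its left side is zero if $j=k$ or if $x$ is not safe for $j$. Otherwise, let $\tau$ be the completion time of the next phase. By induction, the left side is at most
$$(1+\phi_{j+1})\,\mathbb E_x\big[W_{j+1}(X_\tau);\text{short}\big]+\phi_{j+1}\,\mathbb E_x\big[W_{j+1}(X_\tau);\text{completed and not short}\big].$$
By Lemma 8 and safety, the first expectation is at most $\eta W_{j+1}(x)\le\eta RW_j(x)$. The second is at most $W_j(x)$, since such a phase collects at least $\delta$. This proves (9).

Now $k\eta R\le1$, so $\phi_0\le2k\eta R$. Also $W_0(x_1)\le D$. A rollout that counts no short phase has $C_i\le G_i$. By (8) and (9),
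$$\mathbb E^\mu Z-\mathbb E^\mu\max\{t_1,\max_iG_i\}\le2k\eta R\,KD\le2\eta R^2\epsilon V^\star\le\epsilon V^\star.$$

*Step 5: Conclusion.* Run the baseline stage and then $\mu$, reusing the same memory. The two stages are independent, and $t_1-t_0\le\epsilon V^\star$. With $i$ ranging over the rollouts of $\mu$, the resulting value is at least
$$(1-\epsilon)(1-5\epsilon)\,\mathbb E^\mu\max\{t_0,\max_iG_i\}\ge(1-O(\epsilon))V^\star.\qquad∎$$

## C Auxiliary Lemmas

**Lemma 8 (Concentration of Marks).** *Consider a phase started at $x$, with completion time $\tau$. Suppose that each mark has probability $r/\rho$ given the past and the current action. Then the phase is short with probability at most $\eta$, and long with probability at most $\eta$. If, in addition, transitions follow the MDP and are independent of the mark given the past and the action, then every $w\ge0$ satisfies*
$$\mathbb E_x[w(X_\tau);\text{short}]\le\eta\,\widehat w(x).$$

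*Proof.* Let $N_h$ be the number of marks before step $h$. For $\vartheta>0$, put
$$M_h=\vartheta^{N_h}\exp\big(-(\vartheta-1)G_{<h}/\rho\big).$$
This is a supermartingale, because $1+(\vartheta-1)r/\rho\le e^{(\vartheta-1)r/\rho}$. Under the additional assumption, $M_h\widehat w(X_h)$ is also a supermartingale. Stop at completion or at the end of the trajectory.

For a short phase, take $\vartheta=1/(1-\epsilon)$. The stopped value of $M$ is at least $\exp(n(-\ln(1-\epsilon)-\epsilon))\ge1/\eta$. For a long phase, take $\vartheta=1/(1+\epsilon)$. The stopped value is at least $\exp(n(\epsilon-\ln(1+\epsilon)))\ge1/\eta$. Optional stopping gives all three bounds. ∎
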